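# Sharp Distribution-Free Limits for Hard Parameter Sharing under Covariate and Model Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise risk formulas for transfer learning usually assume covariates that are Gaussian, or linear images of independent coordinates. For a single task, no other distribution with the same covariance has asymptotically smaller risk. We determine how far the two-task formulas of Yang, Zhang, Wu, Ré, and Su can be lowered when only the covariance matrices are prescribed.

Under covariate shift, we find the exact smallest minimax risk over all pairs of source and target distributions in the proportional limit. It is strictly below the Gaussian value whenever the limiting spectrum of the shift is not a point mass. With $n_1>p$ source samples and $n_2>p$ target samples in dimension $p$, the largest possible improvement is a factor of order $\frac{n_1}{n_1-p}+\big(\frac{n_2}{n_2-p}\big)^{1/3}$.

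Under model shift, we find the smallest risk of hard parameter sharing, bias included, in closed form. The Gaussian formula cannot be improved if the shift is isotropic in the prediction norm. Otherwise it can be lowered by exactly the variance of an explicit function of the spectrum.

Both lower bounds hold in finite samples and need only second moments. Both are approached by Gaussian mixtures with boundedly many components.

## 1 Introduction

If two regression tasks have known covariance matrices, how small can the error from pooling their samples be? For one task with $n$ samples, dimension $p$ and noise variance $\sigma^2$, the answer is known. Gaussian covariates give risk $\sigma^2p/(n-p-1)$, and Mourtada (2022) showed that every distribution gives at least $\sigma^2p/(n-p+1)$. The random matrix prediction is therefore also the best case.

Yang et al. (2025) computed the corresponding predictions for two tasks, under covariate shift and under model shift, and used them to locate the boundary between positive and negative transfer. We show that neither prediction is the best case in general, and we find the best case in both settings.

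The reason an improvement is possible can be seen with isotropic covariates. Split the coordinates into blocks, and let each sample be supported on one random block, rescaled so that the covariance remains the identity. If a block of dimension $d$ receives a fraction $w$ of the samples, each of its coefficients is estimated with variance about $\sigma^2/(n-d/w)$. The choice $w=d/p$ reproduces the Gaussian value. Other choices move accuracy between blocks without changing the covariance. This is useless for one task, but under a shift the errors in different blocks have different costs. Our main work is to prove that no distribution beats the best such allocation.

### 1.1 Problem Setup

For $j\in\{1,2\}$, we observe $n_j\ge1$ independent samples from
$$y=x^\top\beta^{(j)}+\varepsilon,\qquad x\sim P_j,\qquad \varepsilon\sim N(0,\sigma^2),$$
where $\sigma>0$ and the noise is independent of $x\in\mathbb R^p$. Task one is the source and task two is the target, and the two data sets are independent. The only assumption on $P_j$ is that its second moment matrix equals a given $\Sigma_j\succ0$, which we call its covariance.

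The hard parameter sharing (HPS) estimator $\hat\beta$ is least squares on all $n=n_1+n_2\ge p$ samples. Its excess risk is $\|\Sigma_2^{1/2}(\hat\beta-\beta^{(2)})\|^2$.

### 1.2 Summary of Results

- **Covariate shift.** Theorem 2 gives the smallest minimax risk over all pairs $(P_1,P_2)$ as a maximum over two scalars. Proposition 3 shows that the Gaussian value is optimal only for scalar shifts.
- **Size of the improvement.** Theorem 4 determines the largest ratio between the two values up to a factor of ten, and exactly when $p<n_1\le n_2$. The source sample size enters with exponent $1$ and the target sample size with exponent $1/3$.
- **Model shift.** Theorem 5 gives the smallest risk of HPS over all covariate distributions shared by the two tasks, for an arbitrary covariance of the shift. One consequence is that the regime in which Gaussian transfer is always negative does not persist for general designs.

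### 1.3 Related Work

The closest result is the single-task bound of Mourtada (2022). Its proof adds one sample, uses that leverage scores sum to $p$, and applies Jensen's inequality. We borrow the added sample and the use of exchangeability. The sum of leverage scores is only one scalar constraint, so it cannot describe how error is divided among directions. We replace it by matrix inequalities.

Precise asymptotics for pooled data have been extended to interpolators (Song et al., 2024) and to ridge regression with several sources (Ramchandran and Mukherjee, 2026; Wu et al., 2026). Rezaei et al. (2025) optimize such a formula over the source covariance. These works assume a structured family of covariate laws, whereas we fix the covariances and let the laws be arbitrary.

Minimax bounds for transfer appear in Mousavi Kalan et al. (2020), Lei et al. (2021) and Yang et al. (2025, Section 4.3). Pathak et al. (2024) and Ayme and Loureiro (2025) treat a given random design under ellipsoidal constraints. To our knowledge, no earlier work identifies the most favorable pair of designs, or gives a sharp distribution-free bound on the bias from pooling.

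It is known that non-Gaussian geometry can change random matrix limits (El Karoui and Kösters, 2011; Pesce et al., 2023). The risk of a given Gaussian mixture is a standard calculation (see Benaych-Georges and Couillet, 2016). Our contribution on that side is the choice of the mixtures and the proof that they are optimal.

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 treat covariate shifts and model shifts, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Preliminaries

Let $S_j$ be the sum of $xx^\top$ over the samples of task $j$, and let $S=S_1+S_2$. The shift $\Delta=\beta^{(1)}-\beta^{(2)}$ may be deterministic, or random and independent of the covariates and noise. Averaging the excess risk over the noise and $\Delta$ gives variance plus bias:
$$L=\sigma^2\operatorname{tr}[\Sigma_2S^{-1}]+\operatorname{tr}\big[\Sigma_2S^{-1}S_1\,\mathbb E[\Delta\Delta^\top]\,S_1S^{-1}\big].$$
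We set $L=\infty$ if $S$ is singular, and write $R(P_1,P_2)=\mathbb EL$.

When $\Delta=0$, $R(P_1,P_2)$ is also the minimax risk over all estimators, with the common parameter ranging over $\mathbb R^p$. Indeed, the prior $N(0,\sigma^2I/\eta)$ has Bayes risk $\sigma^2\mathbb E\operatorname{tr}[\Sigma_2(S+\eta)^{-1}]$, which increases to $R$ as $\eta\downarrow0$. This is the argument of Mourtada (2022, Theorem 1).

**Assumption 1** (for asymptotic statements only). As $p\to\infty$, we have $n_j/p\to\rho_j\in(0,\infty)$, with $\rho:=\rho_1+\rho_2>1$.

A *regular mixture* with covariance $\Sigma$ is a mixture of at most $C$ centered Gaussians whose covariances lie between $\Sigma/C$ and $C\Sigma$, with $C$ independent of $p$. Such laws are uniformly sub-Gaussian.

Scalars added to matrices denote multiples of the identity. For $x,y\ge0$ we write $x:y=xy/(x+y)$, with $0:0=0$.

## 3 Covariate Shifts

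In this section $\Delta=0$. Let $\nu_p$ be the empirical distribution of the singular values $\lambda_1,\dots,\lambda_p$ of $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$.

### 3.1 Main Results

Let $\nu$ be a compactly supported probability measure on $(0,\infty)$, and put $s_1(\lambda)=\lambda^2$ and $s_2(\lambda)=1$. For Gaussian covariates, and more generally for linear images of i.i.d. coordinates, Yang et al. (2025, Section 3.1) show that $L/\sigma^2$ tends to $V_{\rm G}:=u_2$ when $\nu_p\to\nu$ and $\rho_2>1$. Here $(u_1,u_2)$ is the unique positive solution of
$$u_j=\int s_j\gamma_{\rm G}\,d\nu,\qquad \gamma_{\rm G}(\lambda)=\Big(\frac{\rho_1\lambda^2}{1+u_1}+\frac{\rho_2}{1+u_2}\Big)^{-1}.\tag{1}$$
Their unknowns are $\alpha_j=\rho_j/(\rho(1+u_j))$.

We now define the optimal value. For $c=(c_1,c_2)\in[0,\infty)^2$, let $\kappa_c(\lambda)>\min(c_1,c_2)$ be the unique root of
$$\rho_1\lambda^2(\kappa-c_1)_+^2+\rho_2(\kappa-c_2)_+^2=1.\tag{2}$$
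Set
$$V_*(\rho_1,\rho_2,\nu)=\max_{c\in[0,\infty)^2}\Big\{\int\kappa_c^2\,d\nu-\rho_1c_1^2-\rho_2c_2^2\Big\}.\tag{3}$$

**Theorem 2** (Optimal risk under covariate shifts).

(i) For all $p,n_1,n_2$ and all laws $P_1,P_2$ with covariances $\Sigma_1,\Sigma_2$,
$$R(P_1,P_2)\ge\sigma^2\,V_*\Big(\frac{n_1+1}p,\frac{n_2+1}p,\nu_p\Big).$$

Suppose further that Assumption 1 holds, that all $\lambda_k$ lie in a fixed interval $[\tau,1/\tau]$, and that $\nu_p\to\nu$ weakly. Write $V_*=V_*(\rho_1,\rho_2,\nu)$ and fix $\epsilon>0$. For all large $p$, the following hold.

(ii) Every pair of laws with these covariances satisfies $\mathbb P\big(L\le\sigma^2(V_*-\epsilon)\big)\le e^{-c_\epsilon p}$, where $c_\epsilon>0$ does not depend on $p$ or the laws.

(iii) Some pair of regular mixtures with these covariances satisfies $R(P_1,P_2)\le\sigma^2(V_*+\epsilon)$.

In particular, $\inf_{P_1,P_2}R(P_1,P_2)\to\sigma^2V_*$.

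Part (ii) shows that the lower bound does not come from rare, nearly singular samples. The main difficulty in part (i) is the positive parts in (2). They correspond to directions on which one task should spend no samples. We handle them with a nonsymmetric test matrix that depends on the data of that task (Lemma 7).

The next result identifies (3) with the allocation problem from the introduction. In it, $\gamma(\lambda)$ is the error in the directions with singular value $\lambda$, and $w_j(\lambda)$ is the relative share of the samples of task $j$ that those directions receive.

**Proposition 3** (Allocation formula). The value $V_*$ is the minimum of $\int\gamma\,d\nu$ over nonnegative functions $\gamma,w_1,w_2$ such that
$$\int w_1\,d\nu=\int w_2\,d\nu=1,\qquad \rho_1(\lambda^2\gamma:w_1)+\rho_2(\gamma:w_2)\ge1\quad\nu\text{-a.e.}\tag{4}$$
Moreover $V_*\le V_{\rm G}$, with equality if and only if $\nu$ is a point mass.

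**Theorem 4** (Size of the improvement). Let $\rho_1,\rho_2>1$ and $\varphi_j=\rho_j/(\rho_j-1)$. Then
$$\max\Big\{\varphi_1,\ \tfrac15\varphi_2^{1/3}\Big\}\ \le\ \sup_\nu\frac{V_{\rm G}}{V_*}\ \le\ \max\Big\{\varphi_1,\ 2\varphi_2^{1/3}\Big\}.$$
If $\rho_1\le\rho_2$, the supremum equals $\varphi_1$. In addition, $V_{\rm G}\le(1+V_*)^{3/2}$. No bound $V_{\rm G}\le C(1+V_*)^q$ with $q<3/2$ holds uniformly in $\rho_1,\rho_2,\nu$.

### 3.2 Illustrative Examples

**A strong source.** Suppose the source is much more informative than the target, but is comparatively weak on a small set of directions. These directions carry almost all the risk. A mixture can oversample them at little cost elsewhere, which removes the high-dimensional inflation factor $\varphi_1$. At $n_1=n_2=2p$, the risk can be brought arbitrarily close to half the Gaussian value, and never below half.

**A barely sufficient target.** Let $\rho_2=1+\delta$ with $\delta$ small. Suppose the source has $\rho_1\lambda^2=\delta^{4/3}$ on a fraction $\delta^{2/3}$ of the directions and is negligible elsewhere. For Gaussian covariates, the risk remains of order $1/\delta$. If the target distribution leaves those directions to the source, the risk falls to order $\delta^{-2/3}$. Both examples are verified in Appendix B.4.

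**When covariate shift helps.** Let $\nu\ne\delta_1$ be invariant under $\lambda\mapsto1/\lambda$. Yang et al. (2025, Section 3.2) show that such a shift cannot bring $V_{\rm G}$ below the no-shift value $1/(\rho-1)$ when $\rho_1\ge\rho_2$. At $\rho_1=\rho_2$, system (1) is solved by $u_1=u_2=1/(\rho-1)$, so Proposition 3 gives $V_*<1/(\rho-1)$. By continuity this persists for some $\rho_1>\rho_2$. Thus the threshold $n_1=n_2$ is not determined by the covariances alone.

## 4 Model Shifts

Now let both tasks have the same covariate law $P$, with covariance $\Sigma$. Define
$$\Omega=\Sigma^{1/2}\,\mathbb E[\Delta\Delta^\top]\,\Sigma^{1/2}.$$
The random-effects model of Yang et al. (2025, Section 4.2) has $\Omega=2\mu^2\Sigma/p$.

### 4.1 Main Result

For the asymptotic statements, suppose the eigenvalues of $p\Omega$ are bounded and their empirical distribution converges weakly to $\nu$. Put
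$$r=\frac{\rho_1}{\rho},\qquad m=\int\omega\,d\nu(\omega),\qquad a(\omega)=\sqrt{\frac{\sigma^2}\rho+r(1-r)\,\omega}.$$
In this notation, the Gaussian limit of Yang et al. (2025, Section 4.1) is
$$R_{\rm G}=\frac{\sigma^2}{\rho-1}+m\Big(r^2+\frac{r(1-r)}{\rho-1}\Big).$$

**Theorem 5** (Optimal risk under model shifts).

(i) Let $N=n+2$ and $\theta=\frac{n_1n_2}{n(n-1)}$. For every $\Omega$ and every law $P$ with covariance $\Sigma$,
$$R(P,P)\ \ge\ \frac{n_1(n_1-1)}{n(n-1)}\operatorname{tr}\Omega+\frac{\sigma^2p}N+\frac1{N-p}\Big(\operatorname{tr}\Big[\Big(\frac{\sigma^2}N+\theta\Omega\Big)^{1/2}\Big]\Big)^2.\tag{5}$$

(ii) Under Assumption 1 and the spectral assumption above,
$$\inf_PR(P,P)\ \to\ R_*:=r^2m+\frac{\sigma^2}\rho+\frac{(\int a\,d\nu)^2}{\rho-1}\ =\ R_{\rm G}-\frac{\operatorname{Var}_\nu(a)}{\rho-1}.$$
For each $\epsilon>0$, regular mixtures have risk at most $R_*+\epsilon$ for all large $p$.

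The proof uses exchangeability to turn the bias into heteroskedastic noise. It then exploits a positivity property: given all the other samples, an off-diagonal entry of the hat matrix is a positive semidefinite kernel in the two samples that index it (Lemma 9).

### 4.2 Illustrative Examples

**Isotropic and worst-case shifts.** If $\Omega=mI/p$, then (5) reads
$$R(P,P)\ge\frac{\sigma^2p}{n+2-p}+m\Big(\frac{n_1(n_1-1)}{n(n-1)}+\frac{n_1n_2}{n(n-1)}\cdot\frac p{n+2-p}\Big).$$
The right side converges to $R_{\rm G}$. So here the whole Gaussian formula is a distribution-free lower bound. Averaging over a sphere shows that the same bound holds for the worst deterministic shift with $\|\Sigma^{1/2}\Delta\|^2=m$. Since $n_1$ is arbitrary, it also covers HPS after the source has been downsized to any fixed sample size.

**Avoiding negative transfer.** Yang et al. (2025, Section 4.2) show that if $\rho_2\ge3$ and $m\ge\sigma^2\rho_2/(\rho_2-1)$, then $R_{\rm G}$ is at least the target-only risk $\sigma^2/(\rho_2-1)$ for every $\rho_1$. No such threshold on $m$ holds for all designs and spectra.

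To see this, fix any $m$ and $\rho_2>1$. Since $r^2m$ is quadratic in $\rho_1$, a small enough $\rho_1$ gives
$$r^2m+\frac{\sigma^2}{\rho-1}<\frac{\sigma^2}{\rho_2-1}.$$
For $\nu=(1-\epsilon)\delta_0+\epsilon\delta_{m/\epsilon}$, the value $R_*$ tends to the left side as $\epsilon\to0$. By continuity, the atom at zero can be moved to a small positive value, so that the random-effects model applies. The right side bounds the limiting target-only risk of every design from below (Mourtada, 2022). Hence transfer is positive for the mixtures of Theorem 5.

## 5 Conclusion

We have determined the best case, over all covariate distributions, for the two main risk formulas of Yang et al. (2025). Gaussian covariates are optimal exactly when the relevant limiting spectrum is a point mass.

The covariate shift bound applies to all estimators, while the model shift bound is specific to HPS. When both shifts are present, Theorem 2(i) remains a valid lower bound, but we do not know the optimum. It is also open whether the natural extension of (3) is exact for three or more tasks with commuting covariances.

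## Appendix A. Basic Tools

For $A\succ0$, any real square matrix $K$, vectors $x,y$ and scalar $c$,
$$\operatorname{tr}K^2\le\operatorname{tr}[KAK^\top A^{-1}],\tag{6}$$
$$y^\top(A+xx^\top)^{-1}y\le c^2+(y-cx)^\top A^{-1}(y-cx).\tag{7}$$
Inequality (6) is $\operatorname{tr}B^2\le\|B\|_F^2$ for $B=A^{-1/2}KA^{1/2}$. The left side of (7) is the maximum over $v$ of
$$\big[2(y-cx)^\top v-v^\top Av\big]+\big[2c\,x^\top v-(x^\top v)^2\big],$$
and (7) follows by maximizing the two brackets separately.

The next lemma collects standard facts for the constructions. Split the coordinates into $B$ consecutive blocks of size $p/B+O(1)$, with coordinate projections $\Pi_b$. We write $X^+$ for the pseudoinverse.

**Lemma 6.** Fix $B$ and constants $v_{jb}>0$, $\mu_{jb}\ge0$ with $\mu_{1b}+\mu_{2b}>1$. Let $X_0$ have independent rows, of which $(\mu_{jb}+o(1))p/B$ have law $N(0,v_{jb}\Pi_b)$, for $j\le2$ and $b\le B$.

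(a) The trace $\operatorname{tr}[\Pi_b(X_0^\top X_0)^{-1}]$ converges in probability to the positive root $g$ of $\sum_j\mu_{jb}\,v_{jb}g/(1+v_{jb}g)=1$.

(b) Let $X=X_0+\sqrt\eta Z$, where $Z$ has independent centered Gaussian entries of bounded variance. For small $\eta$, we have $\|X^+-X_0^+\|_F\le C\sqrt\eta$ with probability tending to one. The constants are locally uniform in $(\mu,v)$.

(c) Let $X$ be any $n\times p$ matrix of independent centered Gaussian entries with variances in $[c,C]$, where $c>0$ and $n/p\to\rho>1$. Then $\operatorname{tr}(X^\top X)^{-1}$ and $\|X\|^2/p$ are bounded in $L^4$ for large $p$.

*Proof.* We use the usual Gaussian singular value bounds and the Hanson–Wright inequality (Davidson and Szarek, 2001; Vershynin, 2018).

(a) Work in one block, of dimension $d$. Let $G$ be the inverse of its Gram matrix, and let $G_{-i}$ be the same with row $x_i$ removed. Each such Gram matrix dominates a constant multiple of a Wishart matrix whose aspect ratio is bounded away from one. Hence $\max_i\|G_{-i}\|=O(1/p)$ with probability tending to one.

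Let $v_i$ be the variance of row $i$. By Hanson–Wright and $|\operatorname{tr}G_{-i}-\operatorname{tr}G|\le\|G_{-i}\|$,
$$q_i:=x_i^\top G_{-i}x_i=v_i\operatorname{tr}G+o_{\mathbb P}(1)$$
uniformly in $i$. The leverage identity $\sum_iq_i/(1+q_i)=d$ gives the claim.

(b) With probability tending to one, $\|X_0^+\|=O(p^{-1/2})$ and $\|Z\|=O(\sqrt p)$. For small $\eta$ this also gives $\|X^+\|=O(p^{-1/2})$. Now apply Wedin's (1973) bound $\|X^+-X_0^+\|\le2\|X^+\|\|X_0^+\|\|X-X_0\|$ for matrices of equal rank, together with $\|\cdot\|_F\le\sqrt p\,\|\cdot\|$.

(c) The reciprocal of the $k$th diagonal entry of $(X^\top X)^{-1}$ is the squared distance from column $k$ to the span of the others. It stochastically dominates $c\chi^2_{n-p+1}$. Each diagonal entry therefore has $L^4$ norm $O(1/p)$. The bound on $\|X\|$ is standard. ∎

## Appendix B. Proofs for the Covariate Shift Setting

The risk is invariant under a common linear change of coordinates. We may therefore take $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\lambda_k^2)$, with the $\lambda_k$ in increasing order.

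### B.1 Proof of Proposition 3

Let $\Phi(c)$ be the objective in (3). By (2), $\kappa_c\le\min(c_1,c_2)+C$. Also $\min(c_1,c_2)^2\le(\rho_1c_1^2+\rho_2c_2^2)/\rho$. Since $\rho>1$, we get $\Phi(c)\to-\infty$ as $|c|\to\infty$. This is locally uniform in $(\rho_1,\rho_2)$ and uniform over $\nu$ supported in $[\tau,1/\tau]$. Hence maximizers exist and remain bounded, and $V_*$ is continuous in $(\rho_1,\rho_2,\nu)$ on this domain.

**Weak duality.** By Cauchy–Schwarz, nonnegative numbers satisfy
$$\kappa^2\,(x:y)\le x(\kappa-c)_+^2+yc^2.\tag{8}$$
If $x,y,\kappa>0$, equality requires $c=\kappa x/(x+y)$. Write $\kappa=\kappa_c$ and $e_j=(\kappa-c_j)_+$. For any point satisfying (4), inequality (8) and equation (2) give
$$\kappa^2\le\sum_j\rho_j(s_j\gamma e_j^2+w_jc_j^2)=\gamma+\sum_j\rho_jw_jc_j^2.$$
Integrating yields $\Phi(c)\le\int\gamma\,d\nu$.

**Attainment.** Let $c$ maximize $\Phi$, and put $h=\sum_j\rho_js_je_j>0$. The left side of (2) is continuously differentiable, so $\partial\kappa/\partial c_j=\rho_js_je_j/h$. If $c_j=0$, then $e_j>0$ and $\partial_j\Phi>0$, which is impossible. Thus both $c_j$ are positive and $\nabla\Phi(c)=0$. Define
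$$\gamma=\kappa/h,\qquad w_j=s_j\gamma e_j/c_j.$$
The equation $\partial_j\Phi=0$ says $\int w_j\,d\nu=1$. Also $s_j\gamma:w_j=s_je_j/h$, so the last constraint in (4) holds with equality. Both sides of (8) equal $s_j\gamma e_j\kappa$ at this point. Hence $\int\gamma\,d\nu=\Phi(c)=V_*$.

**Comparison.** The point $\gamma=\gamma_{\rm G}$, $w_j=s_j\gamma_{\rm G}/u_j$ satisfies (4), so $V_*\le V_{\rm G}$. Suppose equality holds. Equality in (8) for $j=1$ then gives $c_1=\kappa u_1/(1+u_1)$ almost everywhere. So $\kappa$ is constant and exceeds $c_1$, and (2) forces $\lambda$ to be constant. Conversely, a point mass forces $w_1=w_2=1$, and equality in (4) is then system (1). ∎

### B.2 Proof of Theorem 2(i) and (ii)

We begin with a deterministic statement. Maxima and positive parts of symmetric matrices are taken eigenvalue by eigenvalue.

**Lemma 7.** Let $0\le c\le c'$, $T\succeq0$ and $\Gamma\succeq(I+T)^{-1}$. For a real square matrix $K$, define
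$$\Lambda(K)=(K-c)(K-c)^\top+KTK^\top,\qquad F(K)=\operatorname{tr}K^2-\operatorname{tr}[\Lambda(K)\Gamma].$$
Let $K_0\succeq c$ be symmetric and let $K'=\max(K_0,c')$. Then some $K$ satisfies
$$F(K)\ge\operatorname{tr}K_0^2-\operatorname{tr}\big[\big((K_0-c)^2+K'TK'\big)\Gamma\big].$$

*Proof.* Put $\delta=c'-c$. If $\delta=0$, take $K=K_0$. Otherwise define
$$H=(I+T)^{-1},\qquad J=(K'-c)^2-(K_0-c)^2,\qquad U=K'-cH.$$
Then $0\preceq J\preceq\delta^2$. Since $H\preceq I$, we have $U\succeq\delta$. Set
$$Z=U-(U^2-J)^{1/2},\qquad K=K'-ZH.$$
The square root is operator monotone, so $Z\succeq0$. Squaring $U-Z$ gives $UZ+ZU-Z^2=J$.

Since $\Lambda(K)=KH^{-1}K^\top-c(K+K^\top)+c^2$, expanding gives
$$\Theta:=\Lambda(K')-\Lambda(K)=UZ+ZU-ZHZ=J+Z(I-H)Z\succeq J.$$
A second expansion gives
$$\operatorname{tr}K'^2-\operatorname{tr}K^2=2\operatorname{tr}[K'ZH]-\operatorname{tr}[ZHZH]=\operatorname{tr}[\Theta H]+2c\operatorname{tr}[ZH^2].$$
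Using $\Gamma\succeq H$ and $H\preceq I$, we obtain
$$F(K)-F(K')=\operatorname{tr}[\Theta(\Gamma-H)]-2c\operatorname{tr}[ZH^2]\ \ge\ \operatorname{tr}[J\Gamma]-\operatorname{tr}J-2c\operatorname{tr}Z.$$

Next, $U^2\succeq\delta^2$ and $x\mapsto x^{-1/2}$ is operator decreasing. Therefore
$$\operatorname{tr}Z=\frac12\int_0^1\operatorname{tr}[J(U^2-tJ)^{-1/2}]\,dt\le\frac12\int_0^1\operatorname{tr}[J(\delta^2-tJ)^{-1/2}]\,dt=\operatorname{tr}[\delta-(\delta^2-J)^{1/2}].$$
The last trace equals $\operatorname{tr}[K'-K_0]$, because $(\delta^2-J)^{1/2}=\min(K_0-c,\delta)$. Finally, $\operatorname{tr}J+2c\operatorname{tr}[K'-K_0]=\operatorname{tr}K'^2-\operatorname{tr}K_0^2$. Thus
$$F(K)\ge F(K')+\operatorname{tr}[J\Gamma]-\operatorname{tr}K'^2+\operatorname{tr}K_0^2,$$
which is the claim. ∎

**Proposition 8.** Let $\Sigma_1,\Sigma_2,\Xi$ be diagonal and positive definite. Put $N_j=n_j+1$ and $\Gamma_0=\mathbb E(S+\Xi)^{-1}$. Let $c_1,c_2\ge0$, let $K_0\succeq\min(c_1,c_2)$ be diagonal, and let $K'=\max(K_0,c_1,c_2)$. Then
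$$\operatorname{tr}K_0^2\le\sum_{j=1}^2N_j\Big(c_j^2+\operatorname{tr}\big[(K_0-c_j)_+^2\Sigma_j\Gamma_0\big]\Big)+\operatorname{tr}[K'^2\Xi\Gamma_0].$$

*Proof.* The statement is symmetric in the two tasks and invariant under diagonal rescaling of the coordinates. So assume $c_1\le c_2$ and $N_1\Sigma_1=I$.

Draw $x_1,\dots,x_{N_1}\sim P_1$ and $x'_1,\dots,x'_{N_2}\sim P_2$ independently. Define
$$T=\Xi+\sum_{i\le N_2}x_i'x_i'^\top,\qquad G=\Big(T+\sum_{i\le n_1}x_ix_i^\top\Big)^{-1}.$$
Condition on the $x_i'$, and let $\Gamma$ be the conditional expectation of $G$. Operator convexity of the inverse gives $\Gamma\succeq(T+n_1\Sigma_1)^{-1}\succeq(I+T)^{-1}$.

Let $A=T+\sum_{i\le N_1}x_ix_i^\top$, so that $A^{-1}\preceq G$. For any fixed $K$, inequality (6) gives
$$\operatorname{tr}K^2\le\sum_{i\le N_1}(Kx_i)^\top A^{-1}(Kx_i)+\operatorname{tr}[KTK^\top G].$$
Apply (7) with $c=c_1$ to each summand. The matrix $(A-x_ix_i^\top)^{-1}$ is conditionally independent of $x_i$ and has conditional mean $\Gamma$. Taking conditional expectations therefore gives $F(K)\le N_1c_1^2$ for every $K$, with $F$ as in Lemma 7. That lemma, with $c'=c_2$, now yields
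$$\operatorname{tr}K_0^2\le N_1c_1^2+\operatorname{tr}[(K_0-c_1)^2\Gamma]+\operatorname{tr}[K'TK'\Gamma].\tag{9}$$

The matrices $K_0$ and $K'$ are deterministic, so we can average (9) over the $x_i'$. We have $\mathbb E\Gamma\preceq\Gamma_0$. Removing $x_i'$ from $G^{-1}$ leaves a matrix that is independent of $x'_i$ and whose inverse has mean $\Gamma_0$. Hence (7), with $c=c_2$, gives
$$\mathbb E\operatorname{tr}[K'TK'G]\le\operatorname{tr}[K'^2\Xi\Gamma_0]+N_2\Big(c_2^2+\operatorname{tr}[(K'-c_2)^2\Sigma_2\Gamma_0]\Big).$$
Since $K'-c_2=(K_0-c_2)_+$, the proof is complete. ∎

Return to $\Sigma_2=I$. Let $V_p=V_*(N_1/p,N_2/p,\nu_p)$, and let $c$ be a maximizer for this value. Take $K_0=\operatorname{diag}(\kappa_c(\lambda_k))$ and $\Xi=\eta pI$. Equation (2) says that $\sum_jN_j(K_0-c_j)_+^2\Sigma_j=pI$. Dividing Proposition 8 by $p$ gives
$$\mathbb E\operatorname{tr}(S+\eta p)^{-1}\ge\frac{V_p}{1+\eta\|K'\|^2}.\tag{10}$$
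Since $L\ge\sigma^2\operatorname{tr}(S+\eta p)^{-1}$, letting $\eta\downarrow0$ proves (i).

For (ii), Appendix B.1 shows that $V_p\to V_*$ and that $\|K'\|$ is bounded. Fix $\eta$ so that the right side of (10) eventually exceeds $V_*-\epsilon/2$. By eigenvalue interlacing, replacing one sample changes $\operatorname{tr}(S+\eta p)^{-1}$ by at most $1/(\eta p)$. McDiarmid's inequality then bounds the probability in (ii) by $\exp(-\epsilon^2\eta^2p^2/(2n))$. ∎

### B.3 Proof of Theorem 2(iii)

Let $Q_\nu$ be the quantile function of $\nu$. Put $\ell_1=\tau$, and for $2\le b\le B$ put
$$\ell_b=\max\{\tau,\ Q_\nu((b-1)/B)-1/B\}.$$
For fixed $B$ and large $p$, every $\lambda_k$ in block $b$ is at least $\ell_b$. The measure $\nu^B=B^{-1}\sum_b\delta_{\ell_b}$ tends to $\nu$ as $B\to\infty$. Fix $B$ with $V_*(\rho_1,\rho_2,\nu^B)<V_*+\epsilon/2$.

Let $(\gamma_b,w_{1b},w_{2b})$ be the minimizer for $\nu^B$ built in Appendix B.1. Constraint (4) implies $\rho_1w_{1b}+\rho_2w_{2b}>1$. For small $\eta>0$, define $P_j$ as follows.

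- With probability $(1-\eta)w_{jb}/B$, draw from $N\big(0,\ \frac{B\,s_j(\ell_b)}{w_{jb}}\Pi_b+\eta\Sigma_j\big)$. Components with $w_{jb}=0$ are omitted.
- With probability $\eta$, draw from $N(0,D_j/\eta)$, where the diagonal matrix $D_j$ makes the total covariance equal to $\Sigma_j$.

The first group contributes at most $(1-\eta^2)\Sigma_j$ to the covariance. Hence $\eta^2\Sigma_j\preceq D_j\preceq\Sigma_j$, and $P_j$ is a regular mixture.

Discarding the samples from the last component can only increase $\operatorname{tr}S^{-1}$. Given the component labels, the remaining rows have the form in Lemma 6(b), with $\mu_{jb}=(1-\eta)\rho_jw_{jb}$. By parts (a) and (b), with probability tending to one,
$$\operatorname{tr}S^{-1}\le\frac1B\sum_b\gamma_b(\eta)+C\sqrt\eta,$$
where $\gamma_b(\eta)$ solves $(1-\eta)\sum_j\rho_j\big(s_j(\ell_b)\gamma:w_{jb}\big)=1$. Lemma 6(c), applied to the full sample given the labels, provides uniform integrability. So the same bound holds for $\limsup\mathbb E\operatorname{tr}S^{-1}$.

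As $\eta\to0$ we have $\gamma_b(\eta)\to\gamma_b$, and $B^{-1}\sum_b\gamma_b=V_*(\rho_1,\rho_2,\nu^B)$. A small fixed $\eta$ proves the claim. ∎

### B.4 Proof of Theorem 4

System (1) implies
$$\frac{\rho_1u_1}{1+u_1}+\frac{\rho_2u_2}{1+u_2}=1.\tag{11}$$
Since $\rho_1,\rho_2>1$, this gives $1+u_j\le\varphi_j$ and $u_1u_2<1$.

**Upper bounds.** Taking $c=0$ in (3) gives $V_*\ge\int(\rho_1\lambda^2+\rho_2)^{-1}d\nu$. Hence
$$V_{\rm G}/V_*\le1+\max(u_1,u_2).$$
This is at most $\varphi_1$ if $\rho_1\le\rho_2$. It is at most $\max(\varphi_1,2)$ if $u_2\le1$, in which case $V_{\rm G}\le(1+V_*)^{3/2}$ is trivial.

Suppose now that $u:=u_2>1$. Put $y=\rho_1\lambda^2/\rho_2$ and
$$\psi(x)=1-\frac1{\rho_2}\int\frac{d\nu}{1+xy}.$$
The function $\psi$ is concave and $\psi(0)\ge0$, so $\psi(x)/x$ is nonincreasing. Since $1+u_1\le(1+u)/u$, we have $\gamma_{\rm G}\le(1+u)/(\rho_2(1+uy))$. Integrating gives $\psi(u)\le1/(1+u)$.

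Let $t=u^{2/3}$ and $c=(0,(t-1)/\sqrt{\rho_2})$. The number $\kappa_0=t/\sqrt{\rho_2(1+t^2y)}$ is at most $t/\sqrt{\rho_2}$, so $(\kappa_0-c_2)_+\le\kappa_0/t$. The left side of (2) at $\kappa_0$ is therefore at most $\rho_2\kappa_0^2(y+t^{-2})=1$, and $\kappa_c\ge\kappa_0$. Using $t^2\ge u$ and $t^3=u^2$,
$$V_*\ge t^2(1-\psi(t^2))-(t-1)^2\ge2t-1-\frac{t^4}{u(1+u)}=t-1+\frac t{1+u}.$$
This proves $V_{\rm G}\le(1+V_*)^{3/2}$. Since $t/(1+u)\ge1/(2t)$, it also gives $V_*\ge t/2$. Thus $V_{\rm G}/V_*\le2u^{1/3}\le2\varphi_2^{1/3}$.

**The strong source example.** Give mass $\epsilon$ to $\lambda^2=t$ and mass $1-\epsilon$ to $\lambda^2=t^2$, and let $t\to\infty$. Since $\gamma_{\rm G}\le1/((\rho_1-1)\lambda^2)$, we have $u_2\to0$. By (11), $1+u_1\to\varphi_1$, and so $tV_{\rm G}\to\epsilon/(\rho_1-1)$.

Fix $w\in(1/\rho_1,1)$. Let $w_1=w$ on the second atom, and $w_1=w':=(1-(1-\epsilon)w)/\epsilon$ on the first. Together with $w_2=1$ and $\gamma=1/(\lambda^2(\rho_1-1/w_1))$, this satisfies (4). Hence
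$$\liminf_{t\to\infty}\frac{V_{\rm G}}{V_*}\ge\frac{\rho_1-1/w'}{\rho_1-1}.$$
The right side tends to $\varphi_1$ as $\epsilon\to0$.

**The barely sufficient target example.** Let $\delta=\rho_2-1$. If $\delta>1/8$, then $\varphi_2^{1/3}/5<1$ and there is nothing to prove. Otherwise put $\epsilon=\delta^{2/3}\le1/4$. Give mass $\epsilon$ to $\lambda^2=\epsilon^2/\rho_1$ and mass $1-\epsilon$ to $\lambda^2=\zeta$, and let $\zeta\to0$.

Since $\gamma_{\rm G}\le\varphi_2/\rho_2=1/\delta$, we have $\rho_1u_1\le\epsilon^3/\delta+o(1)=\delta+o(1)$. Equation (11) then gives
$$V_{\rm G}\ge\frac{1-\delta}{2\delta}-o(1)\ge\frac7{16\delta}-o(1).$$
In (4), take $(\gamma,w_1,w_2)=\big(\frac1{\epsilon^2(1-\epsilon)},\frac1\epsilon,0\big)$ on the first atom and $\big(\frac1\epsilon,0,\frac1{1-\epsilon}\big)$ on the second. This is feasible because $\rho_1,\rho_2\ge1$, so
$$V_*\le\frac1\epsilon\Big(\frac1{1-\epsilon}+1-\epsilon\Big)\le\frac{25}{12}\,\delta^{-2/3}.$$
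The ratio is thus at least $0.21\,\delta^{-1/3}-o(1)$, and $0.21\,\delta^{-1/3}\ge\varphi_2^{1/3}/5$ for $\delta\le1/8$. Letting $\delta\to0$ shows that the exponent $3/2$ is optimal. ∎

## Appendix C. Proofs for the Model Shift Setting

We change coordinates so that $\Sigma=I$ and $\Omega$ is diagonal.

### C.1 A Matrix Inequality for Leverage Scores

Let $z_1,z_2,\dots$ be i.i.d. vectors with finite second moments, and let $G_k=(\sum_{i\le k}z_iz_i^\top)^{-1}$. Assume that $G_n$ exists almost surely and that $\Gamma=\mathbb EG_n$ is finite. For $k>n$, the Sherman–Morrison formula and exchangeability give
$$\mathbb E\Big[\frac{G_{k-1}z_kz_k^\top}{1+z_k^\top G_{k-1}z_k}\Big]=\mathbb E[G_kz_kz_k^\top]=\frac Ik.\tag{12}$$

**Lemma 9.** With $z=z_{n+2}$,
$$\Gamma^{-1}\preceq(n+1)\,\mathbb E\Big[\frac{zz^\top}{1+z^\top G_{n+1}z}\Big].$$

*Proof.* Fix a vector $b$. For $i,j\le n+2$, let $y_i=b^\top z_i$ and $H_{ij}=z_i^\top G_{n+2}z_j$. The projection $H$ fixes $y$, so
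$$\sum_iy_i^2(1-H_{ii})=\sum_{i\ne j}y_iy_jH_{ij}.$$
By exchangeability,
$$\mathbb E\frac{(b^\top z)^2}{1+z^\top G_{n+1}z}=(n+1)\,\mathbb E[y_{n+1}y_{n+2}H_{n+1,n+2}].\tag{13}$$

Condition on $G_n$, write $z'=z_{n+1}$, and define
$$f(z)=\frac{b^\top z}{\sqrt{1+z^\top G_nz}},\qquad\phi(z)=\frac{G_n^{1/2}z}{\sqrt{1+z^\top G_nz}},\qquad k=\langle\phi(z),\phi(z')\rangle\in(-1,1).$$
By Woodbury's identity, the last $2\times2$ block of $H$ is $I-(I+[z',z]^\top G_n[z',z])^{-1}$. Reading off its off-diagonal entry,
$$y_{n+1}y_{n+2}H_{n+1,n+2}=f(z)f(z')\frac k{1-k^2}=\sum_{l\ge0}f(z)f(z')\,k^{2l+1}.$$
At each point, all terms of the series have the same sign, and the sum is at most $|y_{n+1}y_{n+2}|$ in absolute value. We may therefore integrate term by term.

Since $z$ and $z'$ are conditionally i.i.d., the $l$th term has conditional mean
$$\big\|\mathbb E[f(z)\phi(z)^{\otimes(2l+1)}\mid G_n]\big\|^2\ge0.$$
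Keep only $l=0$. This term equals $g^\top G_ng$, where $g=\mathbb E[zz^\top b/(1+z^\top G_nz)\mid G_n]$. By (12), $\mathbb E[G_ng]=b/(n+1)$. With $g_0=\Gamma^{-1}b/(n+1)$,
$$\mathbb E[g^\top G_ng]\ge2g_0^\top\mathbb E[G_ng]-g_0^\top\Gamma g_0=\frac{b^\top\Gamma^{-1}b}{(n+1)^2}.$$
Substituting in (13) completes the proof. ∎

### C.2 Proof of Theorem 5(i)

We may assume $R(P,P)<\infty$. Then $S$ is almost surely invertible, and in particular $x\ne0$ almost surely.

**Step 1: The bias acts as noise.** Let $F_i=S^{-1}x_ix_i^\top\Omega^{1/2}$, so that $\sum_{i\le n}F_i=\Omega^{1/2}$. The bias is $\|\sum_{i\in\mathcal I}F_i\|_F^2$, where $\mathcal I$ indexes the source samples.

All $n$ covariates are i.i.d., so we may replace $\mathcal I$ by a uniformly random subset of size $n_1$. It contains a given pair with probability $r_2=\frac{n_1(n_1-1)}{n(n-1)}$, and a given index with probability $r_2+\theta$. The average of the bias over $\mathcal I$ is therefore $r_2\operatorname{tr}\Omega+\theta\sum_i\|F_i\|_F^2$.

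Put $W=\theta\Omega$ and $v(x)=\sigma^2+x^\top Wx$. Since $\operatorname{tr}S^{-1}=\sum_i\|S^{-1}x_i\|^2$,
$$R(P,P)=r_2\operatorname{tr}\Omega+\mathbb E\sum_{i\le n}v(x_i)\|S^{-1}x_i\|^2.\tag{14}$$
The sum is the total variance of ordinary least squares when sample $i$ has noise variance $v(x_i)$. By the Gauss–Markov theorem, it is at least that of weighted least squares. Thus, with $z_i=x_i/\sqrt{v(x_i)}$ and the notation of Appendix C.1,
$$R(P,P)\ge r_2\operatorname{tr}\Omega+\operatorname{tr}\Gamma.\tag{15}$$

**Step 2: An identity.** Recall that $N=n+2$. Write
$$G=G_{N-1},\qquad x=x_N,\qquad q=x^\top Gx>0,\qquad t=q+x^\top Wx.$$
Then $v(x)+q=\sigma^2+t$. Equation (12) and Lemma 9 give
$$\mathbb E\Big[\frac{Gxx^\top}{\sigma^2+t}\Big]=\frac IN,\qquad (N\Gamma)^{-1}\preceq\mathbb E\Big[\frac{xx^\top}{\sigma^2+t}\Big].\tag{16}$$
The last matrix is strictly below $\sigma^{-2}I$, so $Y:=(N\Gamma-\sigma^2)^{-1}$ is positive definite. Taking the trace of the first relation in (16) gives
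$$1-\frac pN=\mathbb E\Big[\frac{x^\top Wx}t\Big]+\sigma^2\,\mathbb E\Big[\frac q{t(\sigma^2+t)}\Big].\tag{17}$$
We bound each of the two expectations from below.

**Step 3: The first expectation.** For vectors $b,b'$, Cauchy–Schwarz gives
$$\frac{((b+b')^\top x)^2}{\sigma^2+t}\le\frac{(b^\top x)^2}t+\frac{(b'^\top x)^2}{\sigma^2}.$$
Take $b'=\sigma^2Yb$, so that $b+b'=N\Gamma Yb$. By (16), the left side has mean at least $b^\top Yb+\sigma^2\|Yb\|^2$. The last term has mean $\sigma^2\|Yb\|^2$. Hence $\mathbb E[(b^\top x)^2/t]\ge b^\top Yb$. Summing over the columns $b$ of $W^{1/2}$,
$$\mathbb E[x^\top Wx/t]\ge\operatorname{tr}[WY].\tag{18}$$

**Step 4: The second expectation.** Let $\xi=x^\top GYx/q$, and write $d:=x^\top YGYx=\xi^2q+d_\perp$. Cauchy–Schwarz gives $d_\perp\ge0$. By Sherman–Morrison,
$$e:=(Yz_N)^\top G_N(Yz_N)=\frac{d_\perp}{v(x)}+\frac{\xi^2q}{\sigma^2+t}.$$
Since $v(x)\ge\sigma^2$,
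$$\frac{2\xi q}{\sigma^2+t}+\sigma^2e-d\ \le\ \frac{q\,(2\xi-t\xi^2)}{\sigma^2+t}\ \le\ \frac q{t(\sigma^2+t)}.$$
We take expectations of the three terms on the left.

- By (16), $\mathbb E[\xi q/(\sigma^2+t)]=\operatorname{tr}Y/N$.
- By (6) with $K=Y$ and $A=G_N^{-1}$, and by exchangeability, $\mathbb Ee\ge\operatorname{tr}Y^2/N$.
- By independence and $G\preceq G_n$, we have $\mathbb Ed\le\operatorname{tr}[Y^2\Gamma]$.

Therefore
$$\mathbb E\Big[\frac q{t(\sigma^2+t)}\Big]\ge\frac{2\operatorname{tr}Y-\operatorname{tr}[Y^2(N\Gamma-\sigma^2)]}N=\frac{\operatorname{tr}Y}N.\tag{19}$$

**Step 5: Conclusion.** Let $\Psi=\sigma^2/N+W$. Equations (17)–(19) give $\operatorname{tr}[\Psi Y]\le1-p/N$. By Cauchy–Schwarz,
$$(\operatorname{tr}\Psi^{1/2})^2\le\operatorname{tr}[\Psi Y]\cdot\operatorname{tr}Y^{-1}\le(N-p)\Big(\operatorname{tr}\Gamma-\frac{\sigma^2p}N\Big).$$
Together with (15), this is (5). ∎

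### C.3 Proof of Theorem 5(ii)

The right side of (5) converges to $R_*$. The two expressions for $R_*$ agree because $\int a^2d\nu=\sigma^2/\rho+r(1-r)m$. It remains to construct the mixtures.

Order the diagonal of $p\Omega$ and split it into $B$ blocks. Let $\omega_b$ be the limit of its average over block $b$. Put
$$a_b=a(\omega_b),\qquad\bar a=\frac1B\sum_ba_b,\qquad w_b=\frac1\rho\Big(1+(\rho-1)\frac{a_b}{\bar a}\Big).$$
Then $\rho w_b>1$ and $B^{-1}\sum_bw_b=1$. Let $P$ draw from
$$N\big(0,\ (1-\eta)(B/w_b)\Pi_b+\eta I\big)$$
with probability $w_b/B$. This is a regular mixture with covariance $I$.

Let $X$ be the matrix of all $n$ covariates. The sum in (14) equals $\|X^+\operatorname{diag}(v(x_i)^{1/2})\|_F^2$. By Hanson–Wright and a union bound, uniformly over the rows from component $b$,
$$v(x_i)=\sigma^2+r(1-r)\,\omega_b/w_b+O(\eta)+o_{\mathbb P}(1).$$
Write $X=X_0+\sqrt\eta Z$ as in Lemma 6. By part (a), the columns of $X_0^+$ indexed by those rows have total squared norm tending to $w_b/((1-\eta)B(\rho w_b-1))$. By parts (b) and (c), the limit superior of the expected sum in (14) is at most
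$$\frac1B\sum_b\frac{\sigma^2w_b+r(1-r)\omega_b}{\rho w_b-1}+O(\sqrt\eta).$$
The main term equals
$$\frac{\sigma^2}\rho+\frac1B\sum_b\frac{a_b^2}{\rho w_b-1}=\frac{\sigma^2}\rho+\frac{\bar a^2}{\rho-1}.$$
Finally, $r_2\operatorname{tr}\Omega\to r^2m$, and $\bar a\to\int a\,d\nu$ as $B\to\infty$. Choosing $B$ large and then $\eta$ small gives risk at most $R_*+\epsilon$ for all large $p$. ∎

## References

- A. Ayme and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.
- F. Benaych-Georges and R. Couillet (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics* 20.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- N. El Karoui and H. Kösters (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv preprint.
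- Q. Lei, W. Hu, and J. D. Lee (2021). Near-optimal linear regression under distribution shift. arXiv:2106.12108.
- J. Mourtada (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50. arXiv:1912.10754.
- S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr, and M. Soltanolkotabi (2020). Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. arXiv:2006.10581.
- R. Pathak, M. J. Wainwright, and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Annals of Statistics* 52.
- L. Pesce, F. Krzakala, B. Loureiro, and L. Stephan (2023). Are Gaussian data all you need? Extents and limits of universality in high-dimensional generalized linear estimation. arXiv:2302.08923.
- M. Ramchandran and R. Mukherjee (2026). Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641.
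- P. Rezaei, F. Kovačević, F. Locatello, and M. Mondelli (2025). High-dimensional analysis of synthetic data selection. arXiv preprint.
- Y. Song, K. Gu, S. Bhattacharya, and P. Sur (2024). Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- P.-Å. Wedin (1973). Perturbation theory for pseudo-inverses. *BIT* 13.
- D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
- F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su (2025). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *Journal of Machine Learning Research* 26. arXiv:2010.11750.
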